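\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CE}{C_{\mathrm{Exact}}}
\newcommand{\CW}{C_{\mathrm{Wyner}}}
\newcommand{\RE}{\mathcal{R}_{\mathrm{Exact}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Exact Common Information of Gaussian Vectors: A Formula for Up to Four Terminals and for Bipartite Models, and Its Failure in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact synthesis of a nondegenerate Gaussian vector whose components are held by $k$ separate terminals. Yu recently solved the case of two scalar terminals. We show that the exact common information is the value of an explicit convex program whenever $k\le4$, and for every $k$ whenever the dependency graph of the source is bipartite or has maximum degree at most three. The terminals may have any dimensions. The program adds a Max-Cut semidefinite relaxation to Wyner's log-determinant objective. For the same sources, we determine the rate region of exact channel synthesis with one sender and $k-1$ receivers. For scalar terminals, we obtain a closed form under transitive symmetry and for incoherent factor models. For every nondegenerate Gaussian source, the exact common information lies between $0.93$ and $1$ times the value of the program, and it strictly exceeds Wyner's common information unless the terminals are independent. The program is not always exact: we construct a Gaussian source with many terminals for which a non-Gaussian auxiliary variable beats every jointly Gaussian one.
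\end{abstract}

\begin{IEEEkeywords}
Exact common information, Exact channel synthesis, Gaussian graphical models, Multi-marginal transport, Semidefinite programming
\end{IEEEkeywords}

\section{Introduction}

\subsection{Common information}

Suppose that $k$ terminals receive the same random variable $W$ and then act independently. Terminal $i$ outputs a sequence $X_i^n$, and the outputs should form $n$ independent samples of a source $X=(X_1,\dots,X_k)\sim\pi$. If a small error in distribution is allowed, the least rate of $W$ is
\[
\CW(\pi)=\inf\{I(W;X):\ X_1,\dots,X_k\text{ are independent given }W\}.
\]
This is due to Wyner \cite{Wyner} for $k=2$ and to Liu, Xu, and Chen \cite{LXC} for general $k$. Kumar, Li, and El Gamal \cite{KLE} asked for the rate when no error is allowed. Call a discrete $W$ an \emph{exact code} of blocklength $n$ if $X^n\sim\pi^{\otimes n}$ and $X_1^n,\dots,X_k^n$ are independent given $W$. The exact common information is
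\[
\CE(\pi)=\lim_{n\to\infty}\frac1n\inf\{H(W):\ W\text{ is an exact code of blocklength }n\}.
\]
All logarithms are natural.

The two-terminal problem is now well understood. Yu and Tan \cite{YT1} found a single-letter upper bound and showed that exactness costs a positive rate for binary symmetric sources. Yu proved that this bound is tight for scalar Gaussian pairs \cite{YuG} and then for all pairs on finite alphabets \cite{YuD}. The converse in \cite{YuD} also extends to general alphabets.

Both converses depend on having two terminals. The first uses Fathi's transport inequality for a pair of measures \cite{Fathi}. The second reveals the letters of the two terminals in opposite orders. Yet the question that motivates \cite{YuG} concerns an object that splits into many components. For Gaussian sources with $k\ge3$, the only earlier results that we know of are bounds. Wyner's common information is a lower bound. For scalar terminals, Li and El Gamal \cite{LE} gave an upper bound that exceeds the dual total correlation by $O(k^2)$.

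\subsection{Distributed channel synthesis}

In channel synthesis, terminal $1$ observes $X_1^n$ instead of generating it. All terminals share a variable $K$, uniform on a finite set $\mathcal K$ and independent of $X_1^n$. Terminal $1$ broadcasts a discrete message $M$, drawn given $(X_1^n,K)$. Each terminal $i\ge2$ then draws $X_i^n$ from $(M,K)$ using private randomness. The code is exact if $X^n\sim\pi^{\otimes n}$.

\begin{defn}
The region $\RE(\pi)$ is the closure of the set of pairs $(R_0,R)$ for which some exact code, of some blocklength $n$, has $\log|\mathcal K|\le nR_0$ and $H(M|K)\le nR$.
\end{defn}

Cuff \cite{Cuff} found the corresponding region under a total variation criterion. The exact region for one receiver was studied in \cite{YT2}, and was determined for scalar Gaussian and finite sources in \cite{YuG,YuD}.

\subsection{The Gaussian setting}

Throughout, $X_i\in\R^{d_i}$, $d=\sum_id_i$, and $\pi=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Matrices are divided into blocks according to the terminals. Block-diagonal matrices are real and symmetric unless stated otherwise, and the blocks of such a matrix $D$ are written $D_i$. Put
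\[
J=\Sigma^{-1},\qquad J_0=\operatorname{diag}(J_{11},\dots,J_{kk}),\qquad A=J-J_0 .
\]
The \emph{dependency graph} joins terminals $i\ne j$ when $J_{ij}\neq0$, that is, when $X_i$ and $X_j$ are dependent given the other terminals.

Let $\mathcal D$ be the set of block-diagonal $D$ with $0\prec D\preceq\Sigma$. Each $D\in\mathcal D$ gives a decomposition $X=W+Z$ with independent $W\sim\mathcal N(0,\Sigma-D)$ and $Z\sim\mathcal N(0,D)$. The maximum entropy property of Gaussians gives the known formula
\begin{equation}
\CW(\pi)=\min_{D\in\mathcal D}\frac12\log\frac{\det\Sigma}{\det D}.\label{eq:wyner}
\end{equation}
For a block-diagonal $D\succ0$, define
\begin{align}
\Phi_A(D)&=\max\{\tr(AG):\ G\succeq0,\ G_{ii}=D_i\text{ for all }i\}\label{eq:primal}\\
&=\min\{\tr(LD):\ L\text{ block diagonal},\ L\succeq A\}.\label{eq:dual}
\end{align}
These dual semidefinite programs are strictly feasible, so their values agree and are attained. For scalar terminals, \eqref{eq:primal} is the Goemans--Williamson relaxation \cite{GW} of a Max-Cut problem with signed weights. Finally, set
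\begin{equation}
\Gamma(D)=\frac12\log\frac{\det\Sigma}{\det D}+\frac12\Phi_A(D),\qquad
\Gamma_1(D)=\frac12\log\frac{\det\Sigma_{11}}{\det D_1},\qquad
\Gamma^*=\min_{D\in\mathcal D}\Gamma(D).\label{eq:Gamma}
\end{equation}
The last minimization becomes a convex program after a change of variables (Lemma~\ref{lem:convex}).

\subsection{Main results}

Our first result determines the exact common information for several classes of sources.

\begin{thm}\label{thm:main}
We have $\CE(\pi)=\Gamma^*$ under each of the following conditions:
\begin{enumerate}
\item[(i)] the dependency graph has maximum degree at most three, as it does whenever $k\le4$;
\item[(ii)] the dependency graph is bipartite;
\item[(iii)] some minimizer $D$ in \eqref{eq:Gamma} and some minimizer $L$ in \eqref{eq:dual} for this $D$ satisfy $L\preceq\frac23D^{-1}$.
\end{enumerate}
\end{thm}

Condition (ii) covers Gauss--Markov chains and trees, and nearest-neighbor fields on finite subsets of $\mathbb Z^m$. Condition (iii) places no restriction on the graph and can be checked after solving the program. For two further families the answer is explicit.

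\begin{thm}\label{thm:closed}
Let the terminals be scalar, and let $\sigma_1\ge\dots\ge\sigma_k$ be the eigenvalues of $\Sigma$. Suppose that either
\begin{enumerate}
\item[(a)] $\Sigma$ is invariant under a transitive group of permutations of the terminals, or
\item[(b)] $\Sigma=I+FF^{\mathsf T}$, and the orthogonal projection onto the column space of $F$ has all diagonal entries at most $1/3$.
\end{enumerate}
Then
\[
\CE(\pi)=\Gamma^*=\frac12\sum_{j=1}^k\log\frac{\sigma_j}{\sigma_k}+\frac12\sum_{j=1}^k\Big(1-\frac{\sigma_k}{\sigma_j}\Big),
\]
and the first term on the right equals $\CW(\pi)$.
\end{thm}

For example, $k$ standard Gaussians with common correlation $\rho\in[0,1)$ have
\[
\CE(\pi)=\frac12\log\frac{1+(k-1)\rho}{1-\rho}+\frac{k\rho}{2(1+(k-1)\rho)} .
\]
The first term was computed in \cite{XLC}, and $k=2$ gives the formula of \cite{YuG}.

The next result needs no structural assumption.

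\begin{thm}\label{thm:all}
For every $k$ and every $\Sigma\succ0$,
\[
\Big(1-\frac1{2e^2}\Big)\Gamma^*\le\CE(\pi)\le\Gamma^*,
\]
where $1-\frac1{2e^2}>0.93$. If the terminals are not independent, then
\[
0<\CE(\pi)-\CW(\pi)\le\frac d2\big(1-e^{-2\CW(\pi)/d}\big).
\]
\end{thm}

Thus exactness has a positive price for every dependent Gaussian source. The price is at most $\CW(\pi)$ and at most half a nat per dimension. One might now expect that $\CE=\Gamma^*$ always. This is false.

\begin{thm}\label{thm:fail}
There is a nondegenerate Gaussian source with scalar terminals for which $\CE(\pi)<\Gamma^*$.
\end{thm}

Our last result concerns channel synthesis.

\begin{thm}\label{thm:channel}
If the dependency graph is bipartite or has maximum degree at most three, then
\[
\RE(\pi)=\bigcup_{D\in\mathcal D}\big\{(R_0,R):\ R_0\ge0,\ R\ge\Gamma_1(D),\ R_0+R\ge\Gamma(D)\big\}.
\]
\end{thm}

This includes every Gaussian vector channel with a Gaussian input, at most three receivers, and a nondegenerate joint law.

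\begin{rem}
The source in Theorem~\ref{thm:fail} has a very large number of terminals. We do not know its exact common information, or the least $k$ for which the formula can fail. We have not optimized the constant in Theorem~\ref{thm:all}.
\end{rem}

Several ingredients come from earlier work. The first step of the converse is that of \cite{YuG}. In place of Fathi's inequality we use the Gaussian saturation theorem of Nakamura and Tsuji \cite{NT} and Courtade and Wang \cite{CW}, which grew out of a conjecture of Kolesnikov and Werner \cite{KW}. The codes adapt those of \cite{YT1,YT2,LE}. Gaussian saturation does not by itself give a formula, because it leaves a nonconvex problem over noncommuting matrices whose size grows with $n$. The main new step in the converse is to solve that problem, in Section~\ref{sec:matrix}.

\section{Proof of Theorem \ref{thm:main}}

The converse proceeds as follows:
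\begin{align*}
\text{exact code}&\Longrightarrow\text{multi-marginal transport bound}\Longrightarrow\text{Gaussian marginals}\\
&\Longrightarrow\text{matrix inequality}\Longrightarrow\text{scalar inequality}.
\end{align*}
The law $\pi^{\otimes n}$ is itself a $k$-terminal Gaussian source, with covariance $\Sigma\otimes I_n$ and the same dependency graph. We therefore state each bound for blocklength one and arbitrary dimensions, and apply it to $\pi^{\otimes n}$ at the end.

\subsection{A Multi-letter Bound}

For centered laws $\nu=(\nu_1,\dots,\nu_k)$ with finite second moments, let
\[
\mathcal T_A(\nu)=\sup\{\E\ip{Z}{AZ}:\ Z=(Z_1,\dots,Z_k),\ Z_i\sim\nu_i\text{ for all }i\}.
\]
Write $\bar h(\nu_i)=2h(\nu_i)-2h(\gamma_i)$, where $\gamma_i=\mathcal N(0,I_{d_i})$. Given an exact code $W$, let $m_w=\E[X|W=w]$ and $D_w=\Cov(X|W=w)$. Let $\nu_{i,w}$ be the conditional law of $X_i$, shifted to have mean zero. By conditional independence, $D_w$ is block diagonal.

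\begin{prop}\label{prop:multi}
Every exact code with $H(W)<\infty$ satisfies
\[
2H(W)\ge\log\det\Sigma+\E\Big[\mathcal T_A(\nu_W)-\sum_i\bar h(\nu_{i,W})\Big].
\]
\end{prop}

\begin{IEEEproof}
Fix $w$ with $P(w)>0$. The conditional law of $X_i$ has a density $p_i\le\pi_i/P(w)$, where $\pi_i$ is the density of $X_i$. Up to additive constants, its entropy lies between $\log P(w)$ and $\frac12\tr D_w$. Hence all expectations below are finite.

Compare the probabilities of products of small balls and let the radii tend to zero. This gives
\[
P(w)\prod_ip_i(x_i)\le\pi(x)
\]
whenever each $x_i$ is a Lebesgue point of $p_i$. The inequality therefore holds almost surely at $x=m_w+Z$, for every coupling $Z$ of $\nu_w$. Taking logarithms and expectations,
\[
-\log P(w)\ge\E[-\log\pi(m_w+Z)]-\sum_ih(\nu_{i,w}).
\]
Since $-\log\pi$ is quadratic, its first term equals $\E[-\log\pi(X)|W=w]+\frac12\E\ip Z{AZ}$. Maximize over $Z$, average over $w$, and use $2h(X)=\log\det\Sigma+2\sum_ih(\gamma_i)$.
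\end{IEEEproof}

\subsection{Gaussian Saturation}

The next lemma is an entropic form of the saturation theorem of \cite{NT,CW}. We include a proof of the form that we need. It uses the martingale built from a Brenier map \cite{BBHK}. Martingale couplings were used to prove Fathi's inequality in \cite{CFM}.

\begin{lem}\label{lem:sat}
Let $A'$ be any symmetric matrix, let $c_1,\dots,c_k>0$, and let $\kappa\in\R$. Suppose that
\[
\Phi_{A'}(S^2)-2\sum_ic_i\log\det S_i\ge\kappa
\]
for all block-diagonal $S\succ0$. Then $\mathcal T_{A'}(\nu)-\sum_ic_i\bar h(\nu_i)\ge\kappa$ for all centered $\nu_i$ with finite second moments and finite entropies.
\end{lem}

\begin{IEEEproof}
Let $\nabla\phi_i$ be the Brenier map from $\gamma_i$ to $\nu_i$, and let $H_i$ be the almost everywhere Hessian of the convex function $\phi_i$. By \cite{McCann}, the densities satisfy $\gamma_i=(\nu_i\circ\nabla\phi_i)\det H_i$ almost everywhere. Hence $H_i\succ0$ almost everywhere, and $\bar h(\nu_i)=2\int\log\det H_i\,d\gamma_i$.

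Let $B_i$ be a standard Brownian motion in $\R^{d_i}$. Since $\nu_i$ is centered, It\^o's formula gives
\[
Z_i:=\nabla\phi_i(B_i(1))=\int_0^1S_i(t)\,dB_i(t).
\]
Here $S_i(t)$ is the distributional Hessian of $\phi_i$, convolved with $\mathcal N(0,(1-t)I)$ and evaluated at $B_i(t)$. It is a martingale on $[0,1)$, and $\int_0^1\E\tr S_i(t)^2dt=\E|Z_i|^2$. The distributional Hessian dominates $H_i$, so $S_i(t)\succeq\E[H_i(B_i(1))|B_i(t)]\succ0$. By Jensen's inequality,
\begin{equation}
2\,\E\log\det S_i(t)\ge\bar h(\nu_i),\qquad 0\le t<1.\label{eq:jensen}
\end{equation}

We now couple the Brownian motions. Fix an integer $q$ and let $t_a=a/q$. At time $t_a$, $0\le a<q$, choose measurably a matrix $G_a\succeq0$ with identity diagonal blocks such that
\[
\tr\big(A'S(t_a)G_aS(t_a)\big)=\Phi_{A'}(S(t_a)^2).
\]
On $[t_a,t_{a+1}]$, let $B=(B_1,\dots,B_k)$ move as a Brownian motion with covariance $G_a$. Each $B_i$ is then a standard Brownian motion, so $Z$ is a coupling of $\nu$.

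Put $Y=\sum_aS(t_a)(B(t_{a+1})-B(t_a))$. Orthogonality of the increments, the hypothesis, and \eqref{eq:jensen} give
\[
\E\ip Y{A'Y}=\frac1q\sum_a\E\,\Phi_{A'}(S(t_a)^2)\ge\kappa+\sum_ic_i\bar h(\nu_i).
\]
The function $v(t)=\sum_i\E\tr S_i(t)^2$ is nondecreasing and integrable, and it does not depend on the coupling. By the martingale property, $\E|Z-Y|^2=\int_0^1v-\frac1q\sum_av(t_a)$. This tends to zero as $q\to\infty$, which proves the lemma.
\end{IEEEproof}

\subsection{Optimality Conditions}

Applying an invertible linear map at each terminal preserves the operational problems and the dependency graph. It also preserves \eqref{eq:Gamma} when $D$ is transformed in the same way as $\Sigma$. We use such changes of coordinates freely. Inverting $D\preceq\Sigma$ shows that
\begin{equation}
D^{-1}\succeq J\quad\text{and}\quad D_i\preceq J_{ii}^{-1}\qquad\text{for all }D\in\mathcal D.\label{eq:Dbound}
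\end{equation}

\begin{lem}\label{lem:convex}
In coordinates with $J_0=I$, the set $\{D^{1/2}:D\in\mathcal D\}$ is convex, and $\Gamma$ and $\Gamma_1$ are convex functions of $S=D^{1/2}$. The sublevel sets of $\Gamma$ in $\mathcal D$ are compact.
\end{lem}

\begin{IEEEproof}
The constraint $S^2\preceq\Sigma$ is convex, and it implies $S\preceq I$ by \eqref{eq:Dbound}. We have
\[
2\Gamma(S^2)=\log\det\Sigma+\tr(-2\log S-S^2)+\max_{G\succeq0,\,G_{ii}=I}\tr(JSGS).
\]
The function $-2\log s-s^2$ is convex on $(0,1]$, and $\tr(JSGS)$ is a nonnegative quadratic form in $S$. So $\Gamma$ is convex. Convexity of $\Gamma_1$ follows from concavity of $\log\det$. Finally, $\Gamma$ is continuous and $\Phi_A(D)\ge\tr(AD)=0$, so $\det D$ is bounded away from zero on each sublevel set.
\end{IEEEproof}

To treat channel synthesis at the same time, fix $\lambda\ge0$ and put $c_1=1+\lambda$ and $c_i=1$ for $i\ge2$.

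\begin{defn}
Suppose that $\Sigma\succeq I$. A \emph{$\lambda$-certificate} is a triple $(L,G,\Theta)$, with $L$ block diagonal, such that for all $i$,
\begin{gather}
L\succeq A,\qquad G\succeq0,\qquad G_{ii}=I,\qquad AG=LG,\label{eq:C1}\\
\Theta\succeq0,\qquad\Theta_{ii}=c_iI-L_i,\qquad\tr\big(\Theta(\Sigma-I)\big)=0.\label{eq:C2}
\end{gather}
\end{defn}

When a certificate exists, $0\prec J\preceq I$, $0\preceq L_i\preceq c_iI$, and $\Phi_A(I)=\tr(AG)=\tr L$. Tensoring all matrices with $I_n$ gives a certificate for $\pi^{\otimes n}$, and multiplies $\Gamma(I)$, $\Gamma_1(I)$, and $\tr L$ by $n$.

\begin{lem}\label{lem:cert}
Choose any minimizer of $\Gamma+\lambda\Gamma_1$ on $\mathcal D$, and change coordinates so that it is $I$. Then every minimizer $L$ of \eqref{eq:dual} at $D=I$ belongs to a $\lambda$-certificate.
\end{lem}

\begin{IEEEproof}
Take $G$ optimal in \eqref{eq:primal}. Complementary slackness gives \eqref{eq:C1}. We have $\Phi_A(D)\le\tr(LD)$, with equality at $D=I$. Hence $I$ also minimizes the convex function $\tr(LD)-\sum_ic_i\log\det D_i$ subject to $D\preceq\Sigma$. This constraint is strictly feasible, and its Lagrange multiplier $\Theta$ satisfies \eqref{eq:C2}.
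\end{IEEEproof}

Given a certificate and a block-diagonal $S\succ0$, define
\begin{equation}
\Delta(S)=\Phi_A(S^2)-\tr L+\tr\big(\Theta(S^2-I)\big)-2\sum_ic_i\log\det S_i.\label{eq:Delta}
\end{equation}

\begin{prop}\label{prop:conv}
Suppose that a $\lambda$-certificate and a block-diagonal $T\succeq0$ satisfy $\Delta(S)\ge-\tr(TS^2)$ for all block-diagonal $S\succ0$. Then every exact code satisfies
\[
H(W)+\lambda I(W;X_1)\ge\Gamma(I)+\lambda\Gamma_1(I)-\frac12\tr(TJ_0^{-1}).
\]
\end{prop}

\begin{IEEEproof}
We may assume $H(W)<\infty$. Apply Lemma~\ref{lem:sat} to $A'=A+T+\operatorname{diag}(\Theta_{11},\dots,\Theta_{kk})$. For each $w$, it gives
\[
\mathcal T_A(\nu_w)-\sum_ic_i\bar h(\nu_{i,w})\ge\tr L+\tr\Theta-\tr\big((\Theta+T)D_w\big).
\]
By the law of total covariance, $\bar D=\E D_W$ belongs to $\mathcal D$. Thus $\tr(\Theta\bar D)\le\tr(\Theta\Sigma)=\tr\Theta$ by \eqref{eq:C2}, and $\tr(T\bar D)\le\tr(TJ_0^{-1})$ by \eqref{eq:Dbound}. Average over $w$, and combine Proposition~\ref{prop:multi} with the identity $2I(W;X_1)=\log\det\Sigma_{11}-\E\bar h(\nu_{1,W})$.
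\end{IEEEproof}

\subsection{The Matrix Inequality}\label{sec:matrix}

It remains to bound $\Delta(S)$, although $S$ need not commute with any matrix in the certificate. The natural test point $SGS$ in \eqref{eq:primal} does poorly in directions where $S$ is large. We therefore correlate only a truncated part of each terminal and leave the rest independent.

For $s>0$, $\ell\ge0$, and $0<\mu\le1$, put
\begin{equation}
\psi(u)=2\ell(u-1)-\mu(u-1)^2+(1-\ell)(s^2-1)-2\log s,\qquad g(s,\ell,\mu)=\max_{0\le u\le s}\psi(u).\label{eq:g}
\end{equation}

\begin{lem}\label{lem:test}
Fix a $\lambda$-certificate and a block-diagonal $S\succ0$. Choose an orthonormal eigenbasis $\{v\}$ of $S$ in which each vector is supported on one terminal. Let $s_v$ be the eigenvalue of $v$, and put $\ell_v=\ip v{Lv}$ and $\mu_v=\ip v{Jv}$. Then
\[
\Delta(S)\ge\sum_vg(s_v,\ell_v,\mu_v).
\]
If $v$ is supported on a terminal of degree $\delta$, then $\ell_v^2\le\delta\,\mu_v(1-\mu_v)$.
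\end{lem}

\begin{IEEEproof}
Choose $u_v\in[0,s_v]$, and set $U=\sum_vu_vvv^{\mathsf T}$ and $E=U-I$. The matrix $UGU+S^2-U^2$ is feasible in \eqref{eq:primal} at $D=S^2$. Since $A$ has zero diagonal blocks,
\[
\Phi_A(S^2)\ge\tr(AUGU)=\tr(AG)+2\tr(EAG)+\tr(AEGE).
\]
By \eqref{eq:C1}, the first two terms are $\tr L$ and $2\tr(EL)$. Since $A\succeq-J_0$, the last is at least $-\tr(J_0EGE)=-\tr(J_0E^2)$. Therefore
\[
\Phi_A(S^2)-\tr L\ge\sum_v\big[2\ell_v(u_v-1)-\mu_v(u_v-1)^2\big].
\]
A vector $v$ on terminal $i$ contributes $(c_i-\ell_v)(s_v^2-1)-2c_i\log s_v$ to the remaining terms of \eqref{eq:Delta}. This is nondecreasing in $c_i$, so we may replace $c_i$ by $1$. Maximizing over each $u_v$ proves the first claim.

For the second, \eqref{eq:C1} gives $L_i=\sum_{j\ne i}J_{ij}G_{ji}$, and each $G_{ji}$ has operator norm at most one. Using the Cauchy--Schwarz inequality and $J^2\preceq J$,
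\[
\ell_v^2\le\Big(\sum_{j\ne i}|J_{ji}v|\Big)^2\le\delta\big(|Jv|^2-|J_{ii}v|^2\big)\le\delta(\mu_v-\mu_v^2).
\]
\end{IEEEproof}

\begin{lem}\label{lem:scalar}
We have $g(s,\ell,\mu)\ge0$ for all $s>0$ in each of the following cases:
\[
\text{(a) }\ \ell+\mu\le1;\qquad\text{(b) }\ \ell^2\le3\mu(1-\mu);\qquad\text{(c) }\ \ell\le2/3.
\]
\end{lem}

\begin{IEEEproof}
Write $x=s-1$. By direct expansion and Jensen's inequality, respectively,
\begin{gather}
\psi(s)=2(x-\log s)-(\ell+\mu-1)x^2,\label{eq:inner}\\
2(x-\log s)=x^2\int_0^1\frac{2\tau\,d\tau}{1+x\tau}\ge\frac{3x^2}{3+2x}.\label{eq:log}
\end{gather}
Case (a) follows from \eqref{eq:inner}.

In case (b), put $t=\ell/\mu$, so that $\mu\le3/(3+t^2)$. If $x\le t$, then
\[
\psi(s)\ge x^2\Big[\frac3{3+2t}-\frac{t(3-t)}{3+t^2}\Big]=\frac{x^2(2t^3-9t+9)}{(3+2t)(3+t^2)}\ge0,
\]
because $2t^3+\frac92+\frac92\ge3(81/2)^{1/3}t\ge9t$. If $x>t$, put $y=s^2-1>t$ and $a=y-\log(1+y)$. Then
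\[
\psi(1+t)=a-\mu t(y-t)\ge\frac{(a+3)t^2-3yt+3a}{3+t^2}.
\]
The numerator has nonpositive discriminant if $2a+3\ge\sqrt{9+3y^2}$. The two sides agree at $y=0$. Their derivatives satisfy $\frac{2y}{1+y}\ge\frac{3y}{\sqrt{9+3y^2}}$ for $y\ge0$, since
\[
4(9+3y^2)-9(1+y)^2=3(y-3)^2\ge0 .
\]

In case (c), we may take $\mu=1$, as $g$ is nonincreasing in $\mu$. If $x\le\ell$, then $\psi(s)\ge x^2(\frac9{13}-\frac23)\ge0$. If $x>\ell$, minimizing over $s$ gives
\[
\psi(1+\ell)=\ell^2+(1-\ell)(s^2-1)-2\log s\ge\ell^2+\ell+\log(1-\ell).
\]
The last function vanishes at $0$, increases on $[0,\frac12]$, and decreases afterwards. At $\ell=\frac23$ it equals $\frac{10}9-\log3>0$.
\end{IEEEproof}

Bipartite graphs may have large degrees, so they need another argument.

\begin{lem}\label{lem:bip}
If the dependency graph is bipartite, then $\Delta(S)\ge0$ for every $\lambda$-certificate and every block-diagonal $S\succ0$.
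\end{lem}

\begin{IEEEproof}
Let $\mathcal I$ and $\mathcal J$ be the two classes of terminals, and consider the entire function
\[
f(z)=\tr(AS^zGS^z)=2\sum_{i\in\mathcal I,\,j\in\mathcal J}\tr(A_{ji}S_i^zG_{ij}S_j^z).
\]
For $|\omega|=1$, let $V$ be the complex block-diagonal matrix with $V_i=\omega S_i^z$ on $\mathcal I$ and $V_j=S_j^{\bar z}$ on $\mathcal J$. The real part of $VGV^*$ is feasible in \eqref{eq:primal} at $D=S^{2\operatorname{Re}z}$, and its objective value is $\operatorname{Re}(\omega f(z))$. Hence $|f(z)|\le\Phi_A(S^{2\operatorname{Re}z})$. Hadamard's three-lines theorem now gives
\[
f(t)\le\Phi_A(I)^{1-t}\Phi_A(S^2)^t\le(1-t)\tr L+t\,\Phi_A(S^2),\qquad0<t<1.
\]
By \eqref{eq:C1}, $f(0)=\tr L$ and $f'(0)=2\tr(L\log S)$. Letting $t\downarrow0$ shows that $\Phi_A(S^2)-\tr L\ge2\tr(L\log S)$. Thus
\[
\Delta(S)\ge\sum_i\tr\big(\Theta_{ii}(S_i^2-I-2\log S_i)\big)\ge0.
\]
\end{IEEEproof}

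We can now prove the converse. Take $\lambda=0$ and a certificate from Lemma~\ref{lem:cert}. Under (iii), choose it so that $L\preceq\frac23I$. Tensor it with $I_n$. The resulting certificate for $\pi^{\otimes n}$ has $\Delta\ge0$, by Lemmas~\ref{lem:test} and~\ref{lem:scalar} under (i) or (iii), and by Lemma~\ref{lem:bip} under (ii). Proposition~\ref{prop:conv} with $T=0$ gives $H(W)\ge n\Gamma^*$ at every blocklength $n$.

\subsection{Achievability}

We allow non-Gaussian auxiliary variables, since Theorem~\ref{thm:fail} needs them. The construction combines the truncated random codes of \cite{YT1,YT2} with a dyadic decomposition as in \cite{LE}.

\begin{prop}\label{prop:ach}
Let $W$ be a random variable, not necessarily discrete, given which $X_1,\dots,X_k$ are independent with densities $p_i(x_i|w)$ and covariance $D_w$. Assume that each $\log p_i(X_i|W)$ is square integrable. Let $L_w\succeq A$ be a bounded measurable family of block-diagonal matrices, and put
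\[
\Gamma_W=I(W;X)+\frac12\E\tr(L_WD_W).
\]
Then $(R_0,R)\in\RE(\pi)$ whenever $R_0\ge0$, $R\ge I(W;X_1)$, and $R_0+R\ge\Gamma_W$. Moreover, $\CE(\pi)\le\Gamma_W$.
\end{prop}

\begin{IEEEproof}
\emph{Step 1: Truncation.} Let $m_w$ be the conditional mean of $X$. In the expression
\[
\log\frac{\prod_ip_i(x_i|w)}{\pi(x)}+\frac12\ip{x-m_w}{(L_w-A)(x-m_w)},
\]
all products between different terminals cancel. It is therefore a sum $\sum_{i=1}^k\varphi_i(w,x_i)$ with square integrable terms. This sum has mean $\Gamma_W$, and it dominates the log-likelihood ratio at every $x$. Also put $\varphi_0(w,x_1)=\log(p_1(x_1|w)/\pi_1(x_1))$.

Since $\RE(\pi)$ is closed, we may assume that $R\ge I(W;X_1)+2\epsilon$ and $R_0+R\ge\Gamma_W+(k+1)\epsilon$ for some $\epsilon>0$. Let $q_i(\cdot|w^n)$ be the restriction of $p_i^{\otimes n}(\cdot|w^n)$ to those $x_i^n\in[-n,n)^{nd_i}$ for which the empirical mean of $\varphi_i$ is at most $\E\varphi_i+\epsilon$. For $i=1$, impose the same condition on $\varphi_0$ as well. With $q=\prod_iq_i$, we have
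\[
q\le e^{n(\Gamma_W+k\epsilon)}\pi^{\otimes n},\qquad q_1\le e^{n(I(W;X_1)+\epsilon)}\pi_1^{\otimes n}.
\]
For i.i.d.\ $W^n$, we also have $\E q\le\pi^{\otimes n}$ and $\E q_1\le\pi_1^{\otimes n}$. Chebyshev's inequality gives $\E\int q\ge1-O(1/n)$.

\emph{Step 2: Covering.} A dyadic cube of level $a$ has side $2^{-a}$. Let $a_0=\lceil3\log_2n\rceil$, and let a hat denote averaging over cubes of level $a_0$. This operation preserves the product structure and the inequalities of Step~1.

Take index sets with $|\mathcal M|=\lceil e^{nR}\rceil$ and $|\mathcal K|=\lfloor e^{nR_0}\rfloor$, and draw independent codewords $W^n(j,\kappa)$. We ask that
\begin{align*}
\frac1{|\mathcal M||\mathcal K|}\sum_{j,\kappa}\hat q(\cdot|W^n(j,\kappa))&\le(1+1/n)\,\widehat{\pi^{\otimes n}},\\
\frac1{|\mathcal M|}\sum_j\hat q_1(\cdot|W^n(j,\kappa))&\le(1+1/n)\,\widehat{\pi_1^{\otimes n}}\quad\text{for each }\kappa.
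\end{align*}
The left sides vanish outside the boxes of Step~1, so these are $e^{O(n\log n)}$ scalar conditions. By the Chernoff bound, each fails with probability at most $\exp(-e^{n\epsilon}/(6n^2))$. Together with Markov's inequality, this shows that for large $n$ some codebook satisfies all of them and has average mass $1-O(1/n)$. Fix such a codebook.

Inside the boxes, $\log\pi^{\otimes n}$ and $\log\pi_1^{\otimes n}$ vary by $O(1/n)$ on each cube of level $a_0$. Write $x=(x_1,\dots,x_k)$ for the whole block, and let $\pi_{[a]}(x)$ be the infimum of $\pi^{\otimes n}$ over the level-$a$ cube containing $x$. For a large enough constant $c$, the subprobability density
\[
P(j,\kappa,x)=\frac{1-c/n}{|\mathcal M||\mathcal K|}\,\hat q(x|W^n(j,\kappa))
\]
has mass $1-O(1/n)$, and its marginals satisfy
\begin{equation}
P(x)\le\pi_{[a_0]}(x),\qquad P(\kappa,x_1)\le\pi_1^{\otimes n}(x_1)/|\mathcal K|.\label{eq:dom}
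\end{equation}

\emph{Step 3: The remainder.} The function
\[
r=\pi^{\otimes n}-P=(\pi_{[a_0]}-P)+\sum_{a>a_0}(\pi_{[a]}-\pi_{[a-1]})
\]
is a nonnegative combination $\sum_Qr_Q\,\mathrm{Unif}(Q)$ of uniform densities on dyadic cubes. Its total mass is $O(1/n)$. A cube of level $a\ge a_0$ has diameter $\delta=2^{-a}\sqrt{nd}$. Hence the mass on levels above $a$ is
\[
\int(\pi^{\otimes n}-\pi_{[a]})\le\|J\|\big(\delta\,\E|X^n|+\delta^2/2\big)=O(n2^{-a}).
\]
A cube of level $a$ containing $x$ has a prefix-free description of length $O(n(a+\log(2+|x|)))$. The last display gives $\sum_Qr_Q\operatorname{level}(Q)=O(n^{-1}\log n)$. Since $r\le\pi^{\otimes n}$, the Cauchy--Schwarz inequality gives $\int r\log(2+|x|)=O(n^{-1/2}\log n)$. So the description lengths, weighted by $r_Q$, sum to $o(n)$.

\emph{Step 4: The code.} On seeing $(x_1,\kappa)$, terminal $1$ sends $j$ with probability $|\mathcal K|P(j,\kappa,x_1)/\pi_1^{\otimes n}(x_1)$. These probabilities sum to at most one by \eqref{eq:dom}. Terminal $i\ge2$ then samples from the normalized $\hat q_i(\cdot|W^n(j,\kappa))$. This contributes $P(x)$ to the output density.

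On the remaining event, $X_1^n$ has subprobability density equal to the $x_1$-marginal of $r$. Terminal $1$ then sends a cube $Q$ drawn from its posterior given $x_1$ under the decomposition of $r$. Each other terminal samples uniformly from its own factor of $Q$. This contributes $r(x)$.

The code is therefore exact, and $H(M|K)\le nR+o(n)$. When $R_0=0$, the message is itself an exact code for source synthesis. Since $\Gamma_W\ge I(W;X_1)$, this proves the last assertion.
\end{IEEEproof}

For $D\in\mathcal D$, take the Gaussian decomposition with conditional covariance $D$, and let $L_w$ be a minimizer in \eqref{eq:dual}. Then $\Gamma_W=\Gamma(D)$ and $I(W;X_1)=\Gamma_1(D)$. Consequently,
\begin{equation}
\CE(\pi)\le\Gamma^*\qquad\text{for every }\Sigma\succ0.\label{eq:upper}
\end{equation}
This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem \ref{thm:closed}}

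Scale the source so that $\sigma_k=1$, as already holds in case (b). Let $\Pi$ be the orthogonal projection onto $\ker(\Sigma-I)$. We first find $G,\Theta\succeq0$, both supported on this kernel, with $G_{ii}=1$ and $\Theta_{ii}=J_{ii}$.

In case (a), both $\Pi$ and $J$ have constant diagonals, so suitable multiples of $\Pi$ will do.

In case (b), we use matrices of the form $\Pi\operatorname{diag}(x)\Pi$, following \cite{SCPW}. Put $p_i=1-\Pi_{ii}\le1/3$, so that $\sum_{j\ne i}\Pi_{ij}^2=p_i(1-p_i)$. For any targets $b_i\in[1-p_i,1]$, the map
\[
x\longmapsto\Big(\frac{b_i-\sum_{j\ne i}\Pi_{ij}^2x_j}{(1-p_i)^2}\Big)_{i=1}^k
\]
sends $[0,9/4]^k$ into itself. It has a fixed point $x$, and then $\Pi\operatorname{diag}(x)\Pi$ is positive semidefinite with diagonal $b$. Since $\Pi\preceq J\preceq I$, both $b_i=1$ and $b_i=J_{ii}$ are allowed.

Now put $L=I-J_0$. Then $L-A=I-J\succeq0$ and $(I-J)G=0$, so $(L,G,\Theta)$ is a $0$-certificate. After tensoring with $I_n$, every vector in Lemma~\ref{lem:test} has $\ell_v+\mu_v=1$. Lemma~\ref{lem:scalar}(a), Proposition~\ref{prop:conv}, and \eqref{eq:upper} give
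\[
\CE(\pi)=\Gamma^*=\Gamma(I)=\frac12\log\det\Sigma+\frac12\tr(I-J).
\]
This is the stated formula. Finally, every $D\in\mathcal D$ has $\tr D=\tr(GD)\le\tr(G\Sigma)=k$, and hence $\det D\le1$. By \eqref{eq:wyner}, $\CW(\pi)=\frac12\log\det\Sigma$.

\section{Proof of Theorem \ref{thm:all}}

\subsection{A Scalar Bound with a Defect}

Without a degree bound, $g$ can be negative. The next lemma limits how negative it can be. Put $\eta=e^{-2}$.

\begin{lem}\label{lem:defect}
If $0\le\ell\le1$, then $g(s,\ell,\mu)\ge-\eta(\ell+\mu-1)_+\,s^2$.
\end{lem}

\begin{IEEEproof}
By Lemma~\ref{lem:scalar}(a), we may assume $1-\mu\le\ell\le1$. Take $u=\min\{s,1+1/\mu\}$ and write $x=s-1$. The quantity $\chi=\psi(u)+\eta(\ell+\mu-1)s^2$ is affine in $\ell$, so it suffices to show that $\chi\ge0$ at the two endpoints.

Let $\ell=1-\mu$. For $x\le1/\mu$, we have $\chi=2(x-\log s)\ge0$. For larger $x$, its derivative in $s$ is $2\mu s-2/s\ge0$.

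Let $\ell=1$. If $x\ge1/\mu$, minimizing over $s$ gives
\[
\chi=\frac1\mu+\eta\mu s^2-2\log s\ge\frac1\mu+1+\log(\eta\mu)=\frac1\mu-1+\log\mu\ge0.
\]
If $x\le1/\mu$, then $\chi=2(x-\log s)-\mu(x^2-\eta s^2)$. For $x\le0$, the first term is at least $x^2$ by \eqref{eq:log}. For $0\le x\le1$, it is at least $\frac35x^2$, whereas $x^2-\eta s^2\le(1-4\eta)x^2\le\frac35x^2$. For $x\ge1$, the expression is affine in $\mu\in[0,1/x]$. It is nonnegative at $\mu=0$, and the endpoint $\mu=1/x$ was treated above.
\end{IEEEproof}

\subsection{Evaluation of the Bound}

Take a $0$-certificate from Lemma~\ref{lem:cert}, so that $2\Gamma^*=\log\det\Sigma+\tr L$. Define
\[
T_i=\eta\,J_{ii}^{1/2}\big(I-J_{ii}^{-1/2}\Theta_{ii}J_{ii}^{-1/2}\big)_+J_{ii}^{1/2},
\]
where $(\cdot)_+$ denotes the positive part. Then $T\succeq0$ and $T\succeq\eta(J_0+L-I)$. Lemmas~\ref{lem:test} and~\ref{lem:defect} therefore give $\Delta(S)\ge-\tr(TS^2)$. The same holds after tensoring with $I_n$.

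The matrix $J_{ii}^{-1/2}\Theta_{ii}J_{ii}^{-1/2}$ has the same eigenvalues as $\Theta_{ii}^{1/2}J_{ii}^{-1}\Theta_{ii}^{1/2}$, which dominates $\Theta_{ii}=I-L_i$. Hence $\tr(TJ_0^{-1})\le\eta\tr L$. Proposition~\ref{prop:conv}, applied to $\pi^{\otimes n}$, gives
\begin{equation}
2\CE(\pi)\ge\log\det\Sigma+(1-\eta)\tr L.\label{eq:general}
\end{equation}

For any $D\in\mathcal D$, the matrix $D^{-1}-J_0$ is feasible in \eqref{eq:dual} by \eqref{eq:Dbound}. By the inequality of arithmetic and geometric means,
\begin{equation}
\Phi_A(D)\le d-\tr(JD)\le d\Big(1-\Big(\frac{\det D}{\det\Sigma}\Big)^{1/d}\Big)\le\log\frac{\det\Sigma}{\det D}.\label{eq:penalty}
\end{equation}
At $D=I$, this shows that $\tr L\le\log\det\Sigma$, and so $\tr L\le\Gamma^*$. Now \eqref{eq:general} gives $\CE(\pi)\ge(1-\eta/2)\Gamma^*$.

If the terminals are not independent, then $A\ne0$. Testing \eqref{eq:primal} with $I+\epsilon A$ for small $\epsilon>0$ shows that $\tr L>0$. Since $\frac12\log\det\Sigma\ge\CW(\pi)$, the bound \eqref{eq:general} gives $\CE(\pi)>\CW(\pi)$. The upper bound on the difference follows from \eqref{eq:upper} and \eqref{eq:penalty}, with $D$ optimal in \eqref{eq:wyner}.

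\section{Proof of Theorem \ref{thm:fail}}

We construct a source with a group of terminals, called hubs, for which $D\preceq\Sigma$ has slack at the optimum. A small increase of their conditional variances gains nothing. A very large increase does help, because the entropy gained then exceeds the growth of $\Phi_A$. A Gaussian decomposition cannot make so large an increase, but a non-Gaussian one can make it on an event of small probability.

\subsection{The Source}

There are $N=20000$ hubs, with coordinates $x_1,\dots,x_N$ and average $\bar x$. There are also $p$ stars, each with a center $c_j$ and two leaves $y_{j1},y_{j2}$. We take $p$ sufficiently large and put
\[
r=\frac45,\qquad b=\frac32-\frac1{2N},\qquad\epsilon=\frac{bN}{2p(1-r)},\qquad\alpha=\frac{1-r^2-(2+r^3)\epsilon}{2-r^2}.
\]
As $p\to\infty$, we have $p\epsilon^2\to0$ and $\alpha\to9/34$. For $z=(x,c,y)$, let $\xi_{jl}=c_j-ry_{jl}$, and define $J$ by
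\[
\ip z{Jz}=\frac34|x|^2-\frac N2\bar x^2+|c|^2+|y|^2-\frac\alpha r|\xi|^2+2\epsilon\bar x\sum_{j,l}\xi_{jl}.
\]
The last term has absolute value at most $2\epsilon\sqrt{2p/N}\,|x||\xi|$, and this coefficient tends to zero. Also,
\[
N\bar x^2\le|x|^2,\qquad|\xi|^2\le(2+r^2)(|c|^2+|y|^2),\qquad\frac\alpha r(2+r^2)\to\frac{297}{340}<1.
\]
Hence, for large $p$,
\begin{equation}
0\prec J\preceq I,\qquad\ker(\Sigma-I)=\ker(I-J)=\{z:\ x=0,\ \xi=0\}.\label{eq:ker}
\end{equation}
The off-diagonal entries of $J$ are $-1/(2N)$ between two hubs, $2\epsilon/N$ between a hub and a center, $-r\epsilon/N$ between a hub and a leaf, and $\alpha$ between a center and its own leaves. All others vanish.

\subsection{The Best Gaussian Decomposition}

Let $G$ be the all-ones matrix, and let $L$ be the diagonal matrix of row sums of $A$. Then $AG=LG$. The entries of $L$ are $1$ at a hub, $2\alpha+2\epsilon$ at a center, and $\alpha-r\epsilon$ at a leaf. In particular,
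\begin{equation}
\tr L=4p\alpha+(1+b)N.\label{eq:trL}
\end{equation}

The form $\ip z{(L-A)z}=\sum_{i<j}A_{ij}(z_i-z_j)^2$ is unchanged when a constant is added to all coordinates. When $\bar x=0$, it equals
\[
\Big(b-\frac12\Big)|x|^2+\sum_{j,l}\big[\alpha(c_j-y_{jl})^2+\epsilon(c_j^2-ry_{jl}^2)\big].
\]
Each bracket is nonnegative once $\alpha(1-r)\ge r\epsilon$. Thus $L\succeq A$.

Let $v_j$ equal $(r,1,1)$ on star $j$ and zero elsewhere, and put $\Theta=(1-\alpha+r\epsilon)\sum_jv_jv_j^{\mathsf T}$. The choice of $\alpha$ gives $r^2(1-\alpha+r\epsilon)=1-2\alpha-2\epsilon$, so $\Theta_{ii}=1-L_i$ at every terminal. By \eqref{eq:ker}, $(L,G,\Theta)$ is a $0$-certificate.

Let $D=S^2\in\mathcal D$. By \eqref{eq:Dbound}, its diagonal entries satisfy $J_{ii}\le\min\{1,s_i^{-2}\}$. Equations \eqref{eq:inner} and \eqref{eq:log} then give
\[
g(s_i,L_i,J_{ii})\ge(s_i-1)^2\Big(\frac3{1+2s_i}-J_{ii}\Big)\ge0.
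\]
Since $\tr(\Theta(D-I))\le0$, Lemma~\ref{lem:test} shows that $2\Gamma(D)-2\Gamma(I)\ge\Delta(S)\ge0$. Hence $\Gamma^*=\Gamma(I)$.

\subsection{A Better Non-Gaussian Decomposition}

Put $\beta=2b^2N/p$. Let $L'$ be diagonal, with entries $1/(2N)$ at a hub, $2\alpha$ at a center, and $\alpha+\beta$ at a leaf. Then
\[
\ip z{(L'-A)z}=\frac N2\bar x^2-2\epsilon\bar x\sum_{j,l}\xi_{jl}+\sum_{j,l}\big[\alpha(c_j-y_{jl})^2+\beta y_{jl}^2\big].
\]
The first two terms sum to at least $-\kappa|\xi|^2$, where $\kappa=4p\epsilon^2/N$. We have $\xi_{jl}^2\le2(c_j-y_{jl})^2+2(1-r)^2y_{jl}^2$ and $2\kappa(1-r)^2=\beta$. Since $2\kappa\le\alpha$ for large $p$, it follows that $L'\succeq A$.

Write $X=V+Z$ with independent $V\sim\mathcal N(0,\Sigma-I)$ and $Z\sim\mathcal N(0,I)$. By \eqref{eq:ker}, $V$ has a positive continuous density on $\R^N\oplus\mathcal V$, where $\R^N$ is the space of hub coordinates and $\mathcal V$ is a subspace of the star coordinates. Let $U$ be uniform on $[-\sqrt N,\sqrt N]^N$, and let $V_1$ be independent and uniform on the unit ball of $\mathcal V$. The density of $U+V_1$ is bounded and has compact support. So for some $\delta\in(0,1)$ and some random vector $V_0$,
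\[
\operatorname{Law}(V)=(1-\delta)\operatorname{Law}(V_0)+\delta\operatorname{Law}(U+V_1).
\]

Define $W$ as follows. With probability $1-\delta$, set $W=(0,V_0)$ and $X=V_0+Z$, and use $L_W=L$. With probability $\delta$, set $W=(1,V_1)$ and $X=V_1+U+Z$, and use $L_W=L'$. Then $X\sim\pi$. The coordinates of $U$ are independent, so the terminals are independent given $W$. The conditional log-densities grow at most quadratically, and Proposition~\ref{prop:ach} applies.

On the first event, the conditional entropies and the term $\tr(L_WD_W)$ are those of the Gaussian decomposition with $D=I$. On the second, each hub has conditional entropy at least $\log(2\sqrt N)>5.6$, compared with $h(\mathcal N(0,1))<1.5$. Its conditional variance is $1+N/3$. By \eqref{eq:trL}, on this event,
\[
\tr(L'D_W)-\tr L=\frac12+\frac N6+(4b^2-b-1)N\le7N.
\]
Consequently,
\[
\CE(\pi)\le\Gamma_W\le\Gamma(I)+\delta\Big(\frac72N-4N\Big)<\Gamma^*.
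\]

\section{Proof of Theorem \ref{thm:channel}}

Achievability follows from Proposition~\ref{prop:ach} with Gaussian $W$.

For the converse, take an exact channel synthesis code of blocklength $n$ and put $W=(M,K)$. The terminals are independent given $W$. As in \cite{YuG},
\[
n(R_0+R)\ge H(W),\qquad nR\ge H(M|K)\ge I(X_1^n;M|K)=I(X_1^n;W).
\]
Fix $\lambda\ge0$, take a $\lambda$-certificate from Lemma~\ref{lem:cert}, and tensor it with $I_n$. It has $\Delta\ge0$, either by Lemmas~\ref{lem:test} and~\ref{lem:scalar}(b) or by Lemma~\ref{lem:bip}. Proposition~\ref{prop:conv} with $T=0$ gives
\begin{equation}
(R_0+R)+\lambda R\ge\min_{D\in\mathcal D}\big[\Gamma(D)+\lambda\Gamma_1(D)\big].\label{eq:support}
\end{equation}
Since $\Gamma\ge0$, dividing by $\lambda$ and letting $\lambda\to\infty$ also gives $R\ge\inf_{\mathcal D}\Gamma_1$.

By Lemma~\ref{lem:convex}, the set
\[
\{(u,v):\ u\ge\Gamma_1(D)\text{ and }v\ge\Gamma(D)\text{ for some }D\in\mathcal D\}
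\]
is closed and convex. It is also closed under increasing either coordinate, so it is the intersection of its supporting half-planes with nonnegative normals. We have just shown that $(R,R_0+R)$ lies in each of them. This proves Theorem~\ref{thm:channel}.

\end{document}
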